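# A SHORT PROOF OF A SEMILOCAL CONVERGENCE THEOREM FOR THE GENERALIZED NEWTON METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Argyros's semilocal convergence theorem for Newton's method applied to $F(x)+G(x)\ni0$ in a Hilbert space. Here $G$ is maximal monotone, $F'$ satisfies a Lipschitz and a center-Lipschitz condition, the linearized problem at the starting point is strongly monotone, and the initial residual obeys a weakened Kantorovich bound. The majorizing sequence is controlled by one inequality that passes directly from each index to the next. Uniqueness follows from the mean value theorem, with no second convergence argument. All conclusions and constants of the theorem are retained. Beyond elementary calculus we use only Minty's theorem and the contraction principle.

2020 *Mathematics Subject Classification*: 65J15, 47H05, 49M15.

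*Key words and phrases*: generalized equation, Newton's method, maximal monotone operator, center-Lipschitz condition, majorizing sequence, semilocal convergence.

## 1. Introduction

The subject of this note is the iterative solution of the generalized equation

$$F(x)+G(x)\ni0 \tag{1}$$

in a real Hilbert space $H$. The operator $F:D\to H$ is continuous on a closed convex set $D\subseteq H$ and Fréchet differentiable on its interior $D_0$, while $G$ is multivalued and maximal monotone.

Linearizing $F$ and leaving $G$ as it is gives the generalized Newton method

$$F(x_n)+F'(x_n)(x_{n+1}-x_n)+G(x_{n+1})\ni0\qquad(n\ge0). \tag{2}$$

Uko [11] proved its convergence under the Kantorovich condition $2L\eta\le1$, where $L$ is a normalized Lipschitz constant of $F'$ and $\eta$ a normalized bound on the initial residual. Argyros [1, Theorem 1] brought in a center-Lipschitz constant $L_0\le L$ and weakened the condition to $(L+\delta L_0)\eta\le\delta$ for some $\delta\in[0,1]$. Further weak Kantorovich theorems for (1) appear in [12] and [3], and versions under generalized Lipschitz or majorant conditions in [13], [10] and [2]. For a simplified treatment of ordinary equations, see [5].

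We reprove the theorem of [1] in full. The argument is simpler in the following respects:

- (a) the induction for the majorizing sequence is one chain of inequalities, with no geometric sums, auxiliary functions or separate estimate of the denominators;
- (b) uniqueness is proved without reference to the iterates, whereas [1] and [10] analyze the iteration again with a second solution as its target;
- (c) a normalization removes two constants, and the induction for the iterates has two assertions in place of the six in [1];
- (d) solvability of (2), which [1] and [10] quote from [11], is derived in a few lines from Minty's theorem.

The same proof covers the extension to $\delta\in[0,2)$ in [1, Remark 1] and shows that one of its hypotheses is redundant. The main savings are (a) and (b). Remark 3 gives the sources of the ideas. Our detailed comparison is with [1] and [10], as we have not examined the proofs in the other papers just cited. The separate local theorem of [1] is not considered.

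## 2. Semilocal convergence of method (2)

Fix $x_0\in D_0$ and constants $0\le q_0\le q$ such that, for $x,y\in D_0$,

$$\|F'(x)-F'(y)\|\le q\|x-y\|, \tag{3}$$

$$\|F'(x)-F'(x_0)\|\le q_0\|x-x_0\|. \tag{4}$$

If $q=0$, then $F$ is affine on $D$, and $F'(x)$ means $F'(x_0)$ at boundary points of $D$ as well. We identify $G$ with its graph and assume that, for some $a\ge0$,

$$\langle w-y,v-x\rangle\ge a\|v-x\|^2\qquad\text{whenever } y\in G(x),\ w\in G(v), \tag{5}$$

and that no larger subset of $H\times H$ satisfies (5). Every maximal monotone operator satisfying (5) has this last property. Open and closed balls are denoted by $U(x,r)$ and $\bar U(x,r)$.

We use Minty's theorem [8] in its usual form: *if $A$ is maximal monotone on $H$ and $\lambda>0$, then $J_\lambda=(I+\lambda A)^{-1}$ is single-valued, nonexpansive and defined on all of $H$.*

The first lemma deals with a single Newton step.

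**LEMMA 1.** *Let $A$ be maximal monotone, and let $M$ be a bounded linear operator with $\langle Mh,h\rangle\ge m\|h\|^2$ for all $h\in H$, where $m>0$. For any $x,f\in H$ there is exactly one $z\in H$ with*

$$f+M(z-x)+A(z)\ni0, \tag{6}$$

*and it satisfies*

$$m\|z-x\|\le\|f+y\|\qquad\text{for every } y\in A(x). \tag{7}$$

*Proof.* Inclusion (6) says that $z$ is a fixed point of $z\mapsto J_\lambda\big(z-\lambda f-\lambda M(z-x)\big)$. For small $\lambda>0$ this map is a contraction of $H$, because

$$\|h-\lambda Mh\|^2\le(1-2\lambda m+\lambda^2\|M\|^2)\|h\|^2 .$$

So $z$ exists and is unique. Since $-f-M(z-x)\in A(z)$, monotonicity gives

$$m\|z-x\|^2\le\langle M(z-x),z-x\rangle\le-\langle f+y,z-x\rangle,$$

and (7) follows by the Cauchy–Schwarz inequality. ∎

The second lemma supplies the majorizing sequence.

**LEMMA 2.** *Let $0\le L_0\le L$, $\eta>0$ and $\delta\in[0,2)$. Put $K=L+\delta L_0$ and suppose that*

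$$K\eta\le\delta,\qquad K\delta\le2L. \tag{8}$$

*Then the sequence*

$$t_0=0,\qquad t_1=\eta,\qquad t_{n+2}=t_{n+1}+\frac{L(t_{n+1}-t_n)^2}{2(1-L_0t_{n+1})} \tag{9}$$

*is well defined and satisfies $L_0t_n<1$. It is nondecreasing, strictly increasing if $L>0$, and has a limit $t^*\le2\eta/(2-\delta)$.*

*Proof.* Write $d_n=t_{n+1}-t_n$ and $m_n=1-L_0t_n$, so that

$$m_{n+1}=m_n-L_0d_n,\qquad m_{n+1}d_{n+1}=\tfrac L2\,d_n^2. \tag{10}$$

If $L=0$, then $L_0=0$ and $t_n=\eta$ for $n\ge1$, and we are done. For $L>0$ we claim that

$$0<Kd_n\le\delta m_n. \tag{11}$$

For $n=0$ this holds by (8). If it holds for $n$, subtracting $\delta L_0d_n$ gives $Ld_n\le\delta m_{n+1}$. Hence $m_{n+1}>0$, and (10) yields $0<d_{n+1}\le\frac\delta2d_n$. Therefore

$$0<Kd_{n+1}\le\tfrac{K\delta}2\,d_n\le Ld_n\le\delta m_{n+1},$$

which proves the claim. The assertions about monotonicity and the limit follow from $0<d_{n+1}\le\frac\delta2d_n$. ∎

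**REMARK 1.** For $\delta\le1$ the second inequality in (8) is automatic, since $K\delta\le L+L_0\le2L$. In that range (8) is exactly the hypothesis of [1, Theorem 1].

For general $\delta<2$ the second inequality reads $L_0\delta^2/(2-\delta)\le L$. Thus (8) is the hypothesis of [1, Remark 1] without the additional requirement $2L_0\eta\le2-\delta$ made there. If $L_0>0$, the largest admissible value is $\delta=4L/(L+\sqrt{L^2+8L_0L})$, for which (8) becomes the known criterion (see [4] for $G=0$)

$$\big(L+4L_0+\sqrt{L^2+8L_0L}\,\big)\eta\le4 .$$

We can now state and prove the convergence theorem.

**THEOREM 1** (Argyros [1]). *Let $F$ and $G$ satisfy the assumptions above. Let $c>-a$, $b_0>0$ and $y_0\in G(x_0)$ be such that*

$$\langle F'(x_0)h,h\rangle\ge c\|h\|^2\quad(h\in H),\qquad\|F(x_0)+y_0\|\le b_0, \tag{12}$$

*and put*

$$L=\frac q{a+c},\qquad L_0=\frac{q_0}{a+c},\qquad\eta=\frac{b_0}{a+c}.$$

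*Suppose that $(L+\delta L_0)\eta\le\delta$ for some $\delta\in[0,1]$ or, more generally, that (8) holds for some $\delta\in[0,2)$. With $t_n$ and $t^*$ as in Lemma 2, suppose also that $\bar U(x_0,t^*)\subseteq D$.*

*Then (2) determines a unique sequence $\{x_n\}$. This sequence lies in $\bar U(x_0,t^*)$, its limit $x^*$ exists and solves (1), and (1) has no other solution in that ball. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le t^*-t_n. \tag{13}$$

*Proof.* Replace $F$, $G$ and $y_0$ by

$$\frac{F+aI}{a+c},\qquad\frac{G-aI}{a+c},\qquad\frac{y_0-ax_0}{a+c}.$$

This changes neither the solutions of (1) nor those of (2), and the new $G$ is maximal monotone. We may therefore assume that $a=0$, $c=1$, $q=L$, $q_0=L_0$ and $b_0=\eta$. By (4) and (12),

$$\langle F'(x)h,h\rangle\ge(1-L_0\|x-x_0\|)\|h\|^2\qquad(h\in H). \tag{14}$$

Both (3) and (14) hold on $U(x_0,t^*)\subseteq D_0$. They also hold on each $\bar U(x_0,t_n)$, because either $t_n<t^*$ or $F$ is affine.

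*The iterates.* With $d_n$ and $m_n$ as in (10), we show by induction that $x_n$ is defined and

$$\|x_n-x_0\|\le t_n,\qquad\|F(x_n)+y_n\|\le m_nd_n\quad\text{for some } y_n\in G(x_n). \tag{15}$$

For $n=0$ this follows from (12). Assume it for $n$. By (14), Lemma 1 applies with $A=G$, $M=F'(x_n)$, $m=m_n$, $x=x_n$ and $f=F(x_n)$. Thus (2) has exactly one solution $x_{n+1}$, and

$$\|x_{n+1}-x_n\|\le d_n. \tag{16}$$

In particular $\|x_{n+1}-x_0\|\le t_{n+1}$. Put $h=x_{n+1}-x_n$ and $y_{n+1}=-F(x_n)-F'(x_n)h$. Then $y_{n+1}\in G(x_{n+1})$ by (2), and (3) and (10) give

$$\|F(x_{n+1})+y_{n+1}\|=\Big\|\int_0^1[F'(x_n+sh)-F'(x_n)]h\,ds\Big\|\le\tfrac L2\,d_n^2=m_{n+1}d_{n+1}.$$

This is (15) for $n+1$.

*The limit.* By (16), $\{x_n\}$ is a Cauchy sequence and (13) holds for its limit $x^*\in\bar U(x_0,t^*)$. Since $m_nd_n\le d_n\to0$, (15) shows that $y_n\to-F(x^*)$. With $J=(I+G)^{-1}$ we have $x_n=J(x_n+y_n)$, and in the limit $x^*=J(x^*-F(x^*))$. This means that $-F(x^*)\in G(x^*)$.

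*Uniqueness.* Suppose that $x^*+h\in\bar U(x_0,t^*)$ also solves (1), with $h\ne0$. Balls in $H$ are strictly convex, so the open segment from $x^*$ to $x^*+h$ lies in $U(x_0,t^*)$. Apply the mean value theorem to $s\mapsto\langle F(x^*+sh),h\rangle$ on $[0,1]$. Together with the monotonicity of $G$ and (14), it gives a point $\xi$ of that segment with

$$0\ge\langle F(x^*+h)-F(x^*),h\rangle=\langle F'(\xi)h,h\rangle\ge(1-L_0\|\xi-x_0\|)\|h\|^2 .$$

The right side is positive, since $\|\xi-x_0\|<t^*$ and $L_0t^*\le1$. This is a contradiction. ∎

**REMARK 2.** Any proof of Theorem 1 must use or reprove Minty's theorem. Indeed, take $D=H$, $F(x)=x-b$, $a=q=q_0=0$, $c=1$ and any $x_0$ in the domain of $G$. Theorem 1 then says that every $b\in H$ lies in the range of $I+G$. Above, Minty's theorem serves only to solve the affine problem (6) and to pass to the limit in the graph of $G$. It enters none of the estimates for the iterates.

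**REMARK 3.** The sources of the argument, and the points where it departs from them, are as follows.

The solvability statement in Lemma 1 is that of [11, Lemma 2.2], and the contraction argument is the classical one for variational inequalities [7]. Estimate (7) and the choice of $y_{n+1}$ are as in [1]. An induction on two inequalities, similar to (15), is used in [10].

Inequality (11) is a rearrangement of the first inequality in [1, (12)]. There it is proved by going back to $n=0$: the term $t_n$ is bounded by a geometric sum, the resulting expression in $n$ is compared with the initial hypothesis, and a further summation controls the denominators. The point of Lemma 2 is that (11) at one index already implies both the positivity of the next denominator and (11) at the next index. The idea of a hypothesis that reproduces itself goes back to Kantorovich's first proof [6] for a single Lipschitz constant. The treatment of the Lipschitz case in [10] instead needs a zero of the majorant $Lt^2/2-t+\eta$, and hence the stronger condition $2L\eta\le1$.

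For uniqueness, [1, (43)] and [10, Lemma 11 and Corollary 13] argue that the iterates also converge to any competing solution. We use instead the textbook fact that a positive definite derivative makes a map strictly monotone [9, §5.4]. The bound $L_0t^*\le1$, already available from Lemma 2, makes this fact applicable on the whole closed ball.

We end with the classical extremal example, which shows that the estimates above can all be attained.

**EXAMPLE 1.** Let $H=D=\mathbb R$, $G=0$, $F(x)=-\frac12(1-x)^2$ and $x_0=0$. We can take $a=0$, $c=L=L_0=\delta=1$ and $\eta=\frac12$. Then $x_n=t_n=1-2^{-n}$, and the bounds in (11), (13) and (15) are equalities. The solution $x^*=t^*=1$ lies on the boundary of the ball and $F'(x^*)=0$. So the coefficient in (14) can vanish on the boundary, which is why the uniqueness proof takes $\xi$ in the open ball.
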